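\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Abar}{\bar A}
\newcommand{\tb}{\bar\theta}
\newcommand{\thb}{\bar{\hat\theta}}
\newcommand{\eps}{\varepsilon}

\title{\bf Online Bootstrap Inference For Policy Evaluation At Every Polynomial Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning is a linear stochastic approximation algorithm driven by Markov noise. With step sizes of order $t^{-\eta}$, its averaged iterate can have a bias of order $t^{-\eta}$, so the usual central limit theorem fails for $\eta\le 1/2$. The online bootstrap reruns the algorithm with each step size multiplied by a random weight. We ask for which $\eta$ these multipliers can be chosen, independently of the data and the model, so that the bootstrap reproduces the whole error distribution, bias included. We prove that this is possible for every $\eta\in(0,1)$. Bounded positive multipliers suffice when $\eta>1/4$. When $\eta\le1/4$, signed multipliers of size $t^{\eta/2}$, up to logarithmic factors, suffice. Both the threshold and the exponent are sharp: for $\eta\le1/4$, any stable multiplier sequence with bounded mean square that works for all models must be negative infinitely often and cannot be $o(t^{\eta/2})$.
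\end{abstract}

\section{Introduction}

Policy evaluation in reinforcement learning (RL) is commonly done by running temporal difference (TD) learning along one trajectory and averaging the iterates. To attach a confidence interval to the result, \citet{ramprasad} proposed running perturbed copies of the algorithm on the same trajectory, with the step size $\alpha_t=\alpha_0t^{-\eta}$ replaced by $\alpha_tW_t$. Their multipliers $W_t$ are bounded and i.i.d.\ with mean one and variance one, and their learning rate $\eta$ lies in $(1/2,1)$.

Their criterion of success is that the bootstrap distribution and the sampling distribution become close in the Kolmogorov metric. This criterion does not require either distribution to converge. It remains meaningful for $\eta<1/2$, where Markov noise can produce a bias much larger than the standard error and the normalized error escapes to infinity. Moreover, the bias is created by the step sizes, and the step sizes are what this bootstrap perturbs. This suggests a question.

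\begin{quote}
\emph{Keep the estimator and the perturbed recursion unchanged, and choose only the law of the sequence $(W_t)$. For which learning rates can the bootstrap be made distributionally consistent, and how large must the multipliers be?}
\end{quote}

\subsubsection*{Our Contributions}

First, for every $\eta\in(0,1)$ we construct multipliers that make the bootstrap consistent for all bounded, uniformly ergodic linear models with a Hurwitz mean matrix (Theorem~\ref{thm:main}). They do not depend on the model, the mixing time or the horizon. Their mixed moments are arranged so that the perturbed iterate has twice the bias of the original one, to all orders in the step size. The difference of the two iterates then carries the bias exactly once.

Second, we show that a simpler sequence with values in $[1/4,4]$ already works when $\eta>1/4$.

Third, we prove a matching impossibility result (Theorem~\ref{thm:lower}). It allows arbitrary dependence among the multipliers and assumes only stability and a bounded mean square. In this class, the smallest possible polynomial growth exponent of the multipliers is
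\[
0\quad\text{if }\eta>1/4,\qquad\qquad \eta/2\quad\text{if }\eta\le1/4,
\]
and nonnegative multipliers can be used if and only if $\eta>1/4$.

\subsubsection*{Related Work}

The online bootstrap was introduced for independent data by \citet{fang}; see \citet{butyrin} for finite-sample theory. Under dependence, i.i.d.\ multipliers reproduce only the lag-zero covariance of the noise. The consistency theorem of \citet{ramprasad} therefore needs an extra condition, such as martingale difference noise at the root. This follows from Proposition~1 of \citet{liu}, as \citet{samsonov} point out, and is analyzed for TD learning by \citet{zengcal}. We use no result of \citet{ramprasad} in our proofs. Consistency is restored by \citet{liu} with a mini-batch estimator and by \citet{samsonov} with resampled blocks of iterates. Both guarantees require $\eta>1/2$, where the bias is negligible.

The bias itself is well studied. \citet{huo} expand it in powers of a constant step size. \citet{lauand} show that for polynomial step sizes the covariance of the average is optimal for all $\eta\in(0,1)$, while the bias can dominate. In dimension one, \citet{cai} show that a nonzero bias gives a normal approximation error of exact order $t^{1/2-\eta}$ for $\eta>1/2$. Confidence intervals with large steps can be obtained by changing the estimator through Richardson--Romberg extrapolation \citep{huoinf,zengsn}. We know of no earlier bootstrap consistency result for the unmodified average under Markov noise when the bias dominates, and of no earlier lower bound of the kind proved here.

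Several ideas come from the wider bootstrap literature. Dependent multipliers go back to \citet{buhlmann} and \citet{shao}, with an online version by \citet{palm}. Flat-top covariance kernels are due to \citet{politis}, and prescribing higher moments of multipliers is familiar from \citet{mammen}. That a bootstrap can replicate an asymptotic bias is known for panel data \citep{higgins,higginsb}. There, \citet{heller} reach higher-order bias terms by iterating the bootstrap. Here one level of resampling captures all orders.

Section~\ref{sec:back} sets up the problem and Section~\ref{sec:method} constructs the multipliers. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} explains the threshold through an example, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

\section{Background}\label{sec:back}

\subsection{Linear Stochastic Approximation And Its Perturbation}

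Let $(X_t)$ be a Markov chain with stationary law $\mu$. We observe $A_t=\tilde A(X_t)\in\R^{d\times d}$ and $b_t=\tilde b(X_t)\in\R^d$, whose stationary means are $\Abar$ and $\bar b$. The target is $\theta_*=\Abar^{-1}\bar b$. From a common deterministic initial point, the original and perturbed iterates are
\begin{align}
\theta_t&=\theta_{t-1}+\alpha_t(A_t\theta_{t-1}-b_t),\label{eq:lsa}\\
\hat\theta_t&=\hat\theta_{t-1}+\alpha_tW_t(A_t\hat\theta_{t-1}-b_t).\label{eq:plsa}
\end{align}
The sequence $W=(W_t)$ is always independent of the data $\Dcal=(X_t)$. We write $\tb_t$ and $\thb_t$ for the averages of the first $t$ iterates, and $f_t=A_t\theta_*-b_t$ for the noise at the root.

\subsection{Policy Evaluation}

Let $X_t=(s_t,r_t,s_{t+1})$ be a transition under the policy of interest, $\phi$ a feature map and $\gamma$ the discount factor. Linear TD learning is \eqref{eq:lsa} with
\[
A_t=\phi(s_t)\big(\gamma\phi(s_{t+1})-\phi(s_t)\big)^\top,\qquad b_t=-r_t\phi(s_t).
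\]
The approximate value of a state, or of a distribution over states, is a linear functional $\psi^\top\theta_*$. Gradient TD learning has the same form \citep{ramprasad}. Its noise covariance can be singular, so we impose nondegeneracy only on the functionals of interest.

\section{Method}\label{sec:method}

\subsection{Multipliers That Double The Bias}

For a finite set $S$ of times, write $W_S=\prod_{s\in S}W_s$, and similarly for other sequences. If \eqref{eq:plsa} starts at $\theta_*$, then its error is a sum of terms
\[
W_S\,\alpha_S\,A_{s_k}\cdots A_{s_2}f_{s_1},\qquad S=\{s_1<\dots<s_k\}.
\]
Such a term has a negligible mean unless $s_2$ is near $s_1$. To double the mean, we therefore want $\E W_S=2$ whenever $S$ contains two nearby times. This is needed only for sets that fit within the memory of the recursion.

Set
\[
\lambda_t=\lceil\log(t+1)\rceil,\qquad N_t=\lceil t^\eta\rceil\lambda_t^2,\qquad K_t=t^{\eta/2}\lambda_t^{17},
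\]
and let $t_0$ be a large constant depending only on $\eta$. A pair $i<j$ is \emph{close} if $i\ge t_0$ and $j-i\le\lambda_i^3$. A nonempty set $S$ is \emph{short} if $\min S\ge t_0$ and $\max S-\min S\le N_{\min S}$. Nonempty subsets of short sets are short. All random choices below are independent.

\paragraph{Step 1: persistent weights.}
Cut the positive integers into consecutive cells, where the cell starting at $a$ has $\lambda_a^{10}$ points. The first cell is $\{1\}$. Draw $\tau_k$ uniformly from the $k$th cell. Let $Y_k$ equal $1/2$ with probability $4/5$ and $3$ with probability $1/5$, so that $\E Y_k=1$ and $\E Y_k^2=2$. Put $Z_t=Y_k$ for $\tau_k\le t<\tau_{k+1}$. For $i<j$ we have $\E Z_iZ_j=2-p_{ij}$, where $p_{ij}=p_{ji}$ is the probability that some $\tau_k$ lies in $(i,j]$.

\paragraph{Step 2: correcting pairs.}
Give each close pair a uniform random sign $\sigma_{ij}=\sigma_{ji}$, and set
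\[
\xi_i=\sum_{j:\ \{i,j\}\text{ close}}\sqrt{p_{ij}}\,\sigma_{ij},\qquad U_i=Z_i+\xi_i .
\]
Now $\E U_iU_j=2$ exactly for every close pair. The sequence $U$ is our bounded choice.

\paragraph{Step 3: correcting all larger sets.}
Define the current and the desired moments by
\[
m(S)=\E U_S,\qquad
m^\circ(S)=\begin{cases}2&\text{if $S$ contains a close pair},\\ m(S)&\text{otherwise.}\end{cases}
\]
For a set function $g$ with $g(\emptyset)=1$, define its cumulants by $(\log g)(\emptyset)=0$ and
\[
(\log g)(T)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}g(S),
\]
where $\pi$ ranges over the partitions of $T$. Let $\chi=\log m^\circ-\log m$. By Step 2, $\chi(T)=0$ for $|T|\le2$.

Declare each short set $T$ with $|T|\ge3$ \emph{active} with probability
\[
q_T=|\chi(T)|\,K_{\min T}^{-|T|}.
\]
An active set places a spike $\pm K_{\min T}$ at each of its times. The signs are uniform, conditioned on their product being the sign of $\chi(T)$. Let $V_t$ be the sum of the finitely many spikes at time $t$. The sequence $U+V$ is our choice for general $\eta$.

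\subsection{Constructing Confidence Intervals}

Run \eqref{eq:plsa} alongside \eqref{eq:lsa} for independent copies of $W$. No observation needs to be stored. Let $\hat q_p$ be the $p$th quantile of $\psi^\top(\thb_t-\tb_t)$ given the data, which the copies approximate to any accuracy. Our interval of level $1-a$ for $\psi^\top\theta_*$ is
\begin{equation}\label{eq:ci}
\big[\psi^\top\tb_t-\hat q_{1-a/2},\ \ \psi^\top\tb_t-\hat q_{a/2}\big].
\end{equation}
The quantiles must be subtracted. Adding them, as in the percentile interval of \citet{ramprasad}, would double the bias.

\section{Distributional Consistency Results}\label{sec:theory}

\subsection{Asymptotic Theory For The Averaged Iterate}

We work under the following conditions.
\begin{itemize}
\item[(A1)] The chain has an arbitrary initial law, and its kernel satisfies $\sup_x\|\mathcal P^t(x,\cdot)-\mu\|_{\rm TV}\le M\kappa^t$ for some $M<\infty$ and $\kappa\in(0,1)$.
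\item[(A2)] The functions $\tilde A$ and $\tilde b$ are bounded and measurable, and every eigenvalue of $\Abar$ has a negative real part.
\item[(A3)] $\alpha_t=\alpha_0t^{-\eta}$ with $\alpha_0>0$ and $\eta\in(0,1)$.
\end{itemize}
These are the conditions of \citet{ramprasad} without the restriction $\eta>1/2$. Let $Q=\sum_{k\in\mathbb Z}\E_\mu[f_0f_k^\top]$ and $\Sigma=\Abar^{-1}Q\Abar^{-\top}$.

\begin{proposition}\label{prop:clt}
Under (A1)--(A3) there are deterministic vectors $\beta_t$ such that
\[
\sqrt t\,(\tb_t-\theta_*-\beta_t)=-\Abar^{-1}\frac1{\sqrt t}\sum_{s=1}^tf_s+o_p(1)\ \Longrightarrow\ \Ncal(0,\Sigma).
\]
\end{proposition}

This is a distributional counterpart of the covariance result of \citet{lauand}. The centering $\beta_t$ is defined in \eqref{eq:beta}. It can have order $t^{-\eta}$, as Section~\ref{sec:example} shows.

\subsection{Asymptotic Theory For The Perturbed Iterate}

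We first record what the construction achieves.

\begin{proposition}\label{prop:mult}
For $t_0$ large enough, all $q_T$ are at most one and $1/4\le U_t\le4$ for all $t$. The sequence $W=U+V$ satisfies $\E W_t=1$, $t^{-1}\sum_{s\le t}\operatorname{Var}W_s\to1$, and $W_t=O(t^{\eta/2}\log^{18}t)$ almost surely. Moreover,
\begin{equation}\label{eq:exact}
\E W_S=m^\circ(S)\quad\text{for every short set }S.
\end{equation}
\end{proposition}

The next lemma says that the perturbed average is centered at twice the original bias.

\begin{lemma}\label{lem:double}
Assume (A1)--(A3). Let $W=U+V$, or let $W=U$ and $\eta>1/4$. Then
\[
\sqrt t\,(\thb_t-\theta_*-2\beta_t)=-\Abar^{-1}\frac1{\sqrt t}\sum_{s=1}^tW_sf_s+o_p(1).
\]
\end{lemma}

Call $W$ \emph{consistent} for a model if, for every matrix $\Psi$ with $\Psi\Sigma\Psi^\top$ positive definite,
\begin{equation}\label{eq:kol}
\sup_v\Big|\Pbb\big(\sqrt t\,\Psi(\thb_t-\tb_t)\le v\ \big|\ \Dcal\big)-\Pbb\big(\sqrt t\,\Psi(\tb_t-\theta_*)\le v\big)\Big|\to0\quad\text{in probability}.
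\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] The multipliers $U+V$ are consistent, for every $\eta\in(0,1)$.
\item[(b)] The bounded positive multipliers $U$ are consistent, for every $\eta\in(1/4,1)$.
\end{itemize}
In both cases, if $\psi^\top\Sigma\psi>0$, then the coverage of \eqref{eq:ci} tends to $1-a$. Its length is $(2z_{1-a/2}+o_p(1))(\psi^\top\Sigma\psi/t)^{1/2}$, where $z_p$ is the standard normal quantile.
\end{theorem}

Thus the interval has the same asymptotic length at every learning rate, even when the bias of $\tb_t$ is far larger than that length.

\subsection{Necessity Of Large And Negative Multipliers}

Call a real random sequence $W$, independent of the data, \emph{admissible} if it satisfies two conditions.
\begin{itemize}
\item[(M1)] $\sum_{s\le t}\E W_s^2=O(t)$.
\item[(M2)] Almost surely $\alpha_tW_t\to0$, and there are random $c>0$ and $C<\infty$ such that
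\[
\sum_{s<j\le u}\alpha_jW_j\ \ge\ c\sum_{s<j\le u}\alpha_j-C\qquad\text{for all }s<u.
\]
\end{itemize}
Condition (M2) is a stability requirement: the perturbed steps vanish, and they accumulate at least at a constant fraction of the original speed. No mean, variance, stationarity or mixing property is imposed. For example, every sequence with values in a fixed compact subset of $(0,\infty)$ is admissible. So is every bounded i.i.d.\ sequence with mean one, by Hoeffding's inequality and the Borel--Cantelli lemma.

\begin{theorem}\label{thm:lower}
The sequences $U$ and $U+V$ are admissible. Conversely, assume (A3) with $\eta\le1/4$. Let $W$ be admissible and consistent for every finite-state model in dimension $4$ that satisfies (A1)--(A2). Then, almost surely,
\begin{itemize}
\item[(a)] $\limsup_{t\to\infty}t^{-\eta/2}|W_t|>0$;
\item[(b)] $W_t<0$ for infinitely many $t$.
\end{itemize}
\end{theorem}

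\section{An Example}\label{sec:example}

Let $\eps_t,\eps'_t,\zeta^2_t,\zeta^3_t,\zeta^4_t$, $t\in\mathbb Z$, be independent uniform signs, and let $\Lambda>0$. \emph{Model I} has $\theta_0=\theta_*=0$ and
\[
A_tx-b_t=\begin{pmatrix}
-x^1+\eps_t\\
-x^2+\eps_{t-1}x^1+\zeta_t^2\\
-x^3+\eps'_tx^2+\zeta_t^3\\
-2x^4+2\Lambda\eps'_{t-1}x^3+\zeta_t^4
\end{pmatrix},
\]
where superscripts on $x$ and $\zeta$ denote coordinates. The signs used at time $t$ form a finite, uniformly ergodic chain. Here $Q=\Id$ and $0\prec\Sigma\preceq\Id$.

Put $\omega_t=\alpha_tW_t$. Let $h_t$ and $\Lambda g_t$ be the second and fourth coordinates of $\E[\hat\theta_t\mid W]$, and set $\omega_t=h_t=g_t=0$ for $t\le0$. Given $W$, the product of $\eps_t$ and the first coordinate of $\hat\theta_t$ has mean $\omega_t$. The product of $\eps'_t$ and the third coordinate has mean $\omega_th_{t-1}$. Hence
\begin{equation}\label{eq:hg}
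h_t=(1-\omega_t)h_{t-1}+\omega_t\omega_{t-1},\qquad
g_t=(1-2\omega_t)g_{t-1}+2\omega_t\omega_{t-1}h_{t-2}.
\end{equation}
For $W\equiv1$ this gives $h_t\sim\alpha_t$ and $g_t\sim\alpha_t^2$. The average is therefore biased although the noise $f_t$ is i.i.d.

The idea of Theorem~\ref{thm:lower}(a) is that $g_t$ obeys almost the same recursion as $h_t^2$. Doubling the bias of the second coordinate thus quadruples the bias of the fourth, whereas the bootstrap needs to double both. The excess has order $t^{-2\eta}$, which is negligible against $t^{-1/2}$ only for $\eta>1/4$. The two recursions can separate only if $\alpha_tW_t^2$ does not tend to zero.

\section{Discussion And Future Work}\label{sec:disc}

The choice of multipliers alone can make the online bootstrap consistent at every polynomial learning rate. Bounded multipliers suffice above $\eta=1/4$, and at that point the required growth exponent jumps from $0$ to $1/8$.

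\subsection{Practical Multipliers}
Our results are asymptotic, and we make no claim about finite-sample performance. The logarithmic powers were chosen for short proofs and are much too large for practice. Steps 1 and 2 are simple to simulate. Step 3 ranges over exponentially many sets, and we have not given an efficient sampler for it.

\subsection{Scope Of The Lower Bound}
A logarithmic gap remains between Proposition~\ref{prop:mult} and Theorem~\ref{thm:lower}(a). The lower bound does not cover multipliers that depend on the data or violate (M1)--(M2). Its test models are not TD instances, so the threshold for TD learning alone could be below $1/4$.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

Intervals consist of integers. The constants $c,C>0$ may change from line to line and do not depend on time. We argue on one time scale $n$ at a time, always with $n$ sufficiently large, and write
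\[
\alpha=n^{-\eta},\quad \lambda=\log n,\quad R=\lceil3\lambda^{10}\rceil,\quad K=\alpha^{-1/2}\lambda^{17},\quad \rho=n^{\min(\eta,1-\eta)/100}.
\]
We use two standard consequences of (A1). The first is that $t^{-1/2}\sum_{s\le t}f_s\Rightarrow\Ncal(0,Q)$ \citep[Chapter 17]{meyn}. The second is the covariance inequality for uniform mixing \citep{ibragimov}: if $F$ is a function of $(X_s)_{s\le i}$ and $G$ is a function of $(X_s)_{s\ge j}$, with $i<j$, then
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(F,G)|\le C\kappa^{(j-i)/2}(\E F^2\,\E G^2)^{1/2}.\tag{S0}
\end{equation}

\section{Proofs For The Multipliers}

For close pairs $p_{ij}\le C\lambda_i^{-7}$, and a time $t$ belongs to at most $2\lambda_t^3$ close pairs. Thus
\begin{equation}\label{eq:xi}
|\xi_t|\le C\lambda_t^{-1/2},\qquad \E\xi_t^2\le C\lambda_t^{-4}.
\end{equation}
Since $\xi_t=0$ for $t<t_0$, a large $t_0$ gives $1/4\le U_t\le4$ for all $t$. On the $k$th cell, $Z$ depends only on $(\tau_k,Y_{k-1},Y_k)$. Consequently, the restrictions of $U$ to two subsets of $[1,4n]$ at distance greater than $R$ are independent.

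Fix a finite set $J$. Real functions on the subsets of $J$ form a commutative algebra under
\[
(g*h)(S)=\sum_{T\subset S}g(T)h(S\setminus T).
\]
Let $\one_T$ be the function equal to one at $T$ and zero elsewhere. The unit of the algebra is $\one_\emptyset$. Functions vanishing at $\emptyset$ are nilpotent, so the power series for $\exp$ and $\log$ are finite and obey the usual identities. This logarithm is the one in Step 3. The moment function of a sum of independent sequences is the $*$-product of their moment functions. For $x>0$, the norm $\|g\|_x=\sum_{S\subset J}|g(S)|x^{|S|}$ is submultiplicative.

With $\iota(S)=(-1)^{|S|}$, define the centered moments $u=m*\iota$ and $u^\circ=m^\circ*\iota$. They agree on sets of size at most two, and $\chi=\log u^\circ-\log u$.

\begin{lemma}\label{lem:norm}
Let $J\subset[n/4,4n]$ be an interval with $|J|\le12\lambda^2/\alpha$. For $T\subset J$, the numbers $|u(T)|$ and $|u^\circ(T)|$ are at most $5^{|T|}$. They vanish if some point of $T$ has no other point of $T$ within distance $R$. For $x=c\,\alpha^{1/2}\lambda^{-6}$ with a small absolute constant $c$,
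\[
\|u-\one_\emptyset\|_x\le\tfrac13,\qquad\|u^\circ-\one_\emptyset\|_x\le\tfrac13,\qquad\|\chi\|_x\le1.
\]
\end{lemma}

\begin{proof}
Both $|m(S)|$ and $|m^\circ(S)|$ are at most $4^{|S|}$, which gives the first bound. Suppose $i\in T$ has no other point of $T$ within distance $R$. Adding $i$ to a set $S\subset T\setminus\{i\}$ creates no close pair and multiplies $U_S$ by an independent factor of mean one. It changes neither $m(S)$ nor $m^\circ(S)$, so the alternating sums $u(T)$ and $u^\circ(T)$ vanish.

Cut any remaining nonempty $T$ at its gaps larger than $R$. Each piece has at least two points, and there are at most $|J|R^{k-1}$ possible pieces with $k$ points. Since $5xR\le1/2$, both norms are at most
\[
\exp\Big(\sum_{k\ge2}|J|R^{k-1}(5x)^k\Big)-1\le\exp(50|J|Rx^2)-1\le\tfrac13 .
\]
The logarithmic series now gives $\|\chi\|_x\le2\log(3/2)\le1$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:mult}}

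For $J$ as in Lemma~\ref{lem:norm} and $T\subset J$, we have $xK_{\min T}\ge c\lambda^{11}$. Only sets with $|T|\ge3$ can be active, so
\begin{equation}\label{eq:q}
\sum_{T\subset J}q_Te^{|T|}\le\sum_{T\subset J}|\chi(T)|x^{|T|}(C\lambda^{-11})^{|T|}\le C\lambda^{-33}.
\end{equation}
The constants do not depend on $t_0$, so all $q_T\le1$ once $t_0$ is large.

For an interval $I$, let $\nu(I)=\sum_{T\text{ active}}|T\cap I|$ count its spikes. Suppose $I\subset[n/2,3n]$ and $|I|\le4\lambda^2/\alpha$. All short sets meeting $I$ lie in a single interval $J$ as above. Independence and \eqref{eq:q} give
\begin{equation}\label{eq:spikes}
\E e^{\nu(I)}\le2,\qquad \sum_{s\in I}|V_s|\le CK\nu(I),\qquad\sum_{s\in I}\E V_s^2\le CK^2\lambda^{-33}=C\lambda/\alpha .
\end{equation}
Covering $(n,2n]$ by such intervals gives $\sum_{n<s\le2n}\E V_s^2\le Cn/\lambda$. Hence
\begin{equation}\label{eq:Vvar}
\sum_{s\le t}\E V_s^2=o(t).
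\end{equation}
Together with \eqref{eq:xi}, this proves the variance statement. Also $\Pbb(\nu(\{t\})>2\log t)\le2t^{-2}$ for large $t$, so the growth bound follows from the Borel--Cantelli lemma.

Every proper subfamily of the signs attached to a set $T$ is uniform. The spikes contributed by $T$ therefore have moment function
\[
\one_\emptyset+\chi(T)\one_T=\exp(\chi(T)\one_T).
\]
In particular, the $V_s$ are centered and pairwise uncorrelated. On the subsets of a short set $S$, the factors with $T\not\subset S$ reduce to $\one_\emptyset$, and every nonempty $T\subset S$ is short. There the moment function of $U+V$ is $m*\exp(\chi)=m^\circ$. This is \eqref{eq:exact}. \qed

\section{Proofs Of Consistency}

We treat $W\equiv1$, $W=U$ and $W=U+V$ together. In the first case read $U\equiv1$ and $V\equiv0$, and in the second read $V\equiv0$. The error $\hat\theta_j-\theta_*$ solves
\begin{equation}\label{eq:rec}
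y_j=y_{j-1}+\alpha_jW_j(A_jy_{j-1}+f_j).
\end{equation}
Let $\Gamma_{s,r}=(\Id+\alpha_rW_rA_r)\cdots(\Id+\alpha_{s+1}W_{s+1}A_{s+1})$, with $\Gamma_{s,s}=\Id$. Let $\Ecal_n$ be the event that every interval $I\subset[n/2,3n]$ satisfies
\begin{equation}\label{eq:good}
\Big\|\sum_{j\in I}(U_jA_j-\Abar)\Big\|+\Big\|\sum_{j\in I}U_jf_j\Big\|\le\rho\sqrt{|I|},
\qquad \nu(I)\le\rho\ \text{ if }|I|\le1/\alpha .
\end{equation}
On this event, $\nu(I)\le C\rho(1+\alpha|I|)$ for all these intervals.

\begin{lemma}\label{lem:stab}
We have $\Pbb(\Ecal_n^c)\le Ce^{-\sqrt\rho}$. On $\Ecal_n$, for $n/2\le s\le r\le3n$,
\[
\|\Gamma_{s,r}\|\le Ce^{-c\alpha(r-s)},
\]
and the solution of \eqref{eq:rec} with $y_s=0$ satisfies $\|y_r\|\le C\rho^2\sqrt\alpha$.
\end{lemma}

\begin{proof}
Each entry of $U_jA_j-\Abar$ or $U_jf_j$ is bounded, and its conditional mean given $(X_i,U_i)_{i<j-R}$ is $O(\kappa^R)$. These means sum to $o(1)$. After they are subtracted, each residue class modulo $R+1$ is a martingale difference sequence. By Azuma's inequality, a class with $k$ terms has a sum of size at most $c\rho\sqrt{k/R}$, except with probability $2e^{-c'\rho^2/R}$. The values of $\sqrt k$ over the classes add up to at most $\sqrt{(R+1)|I|}$. A union bound, with \eqref{eq:spikes} for the spike counts, proves the first claim.

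Now work on $\Ecal_n$, and take an interval $I$ with $h=\sum_{j\in I}\alpha_j\le1$. Summation by parts, \eqref{eq:good} and $\alpha K\rho\le C\rho^2\sqrt\alpha=o(1)$ give
\[
\Big\|\sum_I\alpha_j(W_jA_j-\Abar)\Big\|+\Big\|\sum_I\alpha_jW_jf_j\Big\|\le C\rho^2\sqrt\alpha,
\qquad\sum_I\alpha_j|W_j|\le4h+o(1).
\]
Expanding the matrix product over $I$ shows that it equals $\Id+h\Abar+O(h^2)+o(1)$. By the Lyapunov equation for $\Abar$, there is an operator norm in which $\|\Id+h\Abar\|\le1-ch$ for small $h$. So for a small fixed $h_0$, the product has norm at most $1-c'h_0$ whenever $h\in[h_0,2h_0]$. Moreover, by the discrete Gronwall inequality, the solution started from zero just before $I$ is $O(\rho^2\sqrt\alpha)$ throughout $I$.

Split $(s,r]$ into intervals with $h\in[h_0,2h_0]$ and at most one shorter interval. Multiplying the contractions and summing a geometric series gives both conclusions.
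\end{proof}

Let $I_s=(s-\lfloor N_s/2\rfloor,s]$. This set is short for all large $s$. For these $s$, let $D_s^W$ be the value at time $s$ of \eqref{eq:rec} started from zero just before $I_s$. For the finitely many other $s$, put $D_s^W=0$. Define
\begin{equation}\label{eq:beta}
\beta_t^W=\frac1t\sum_{s\le t}\E D_s^W,\qquad\beta_t=\beta_t^1 ,
\end{equation}
where the superscript $1$ refers to $W\equiv1$. For $s\in(n,2n]$ we have $c\lambda^2\le\alpha|I_s|\le2\lambda^2$.

\begin{lemma}\label{lem:lin}
For each of the three sequences $W$ and every $\eta\in(0,1)$,
\[
\sqrt t\,(\thb_t-\theta_*-\beta_t^W)=-\Abar^{-1}\frac1{\sqrt t}\sum_{s\le t}W_sf_s+o_p(1).
\]
\end{lemma}

\begin{proof}
\emph{Localization.} Write $\Delta_s=\hat\theta_s-\theta_*$ and $D_s=D_s^W$. Almost surely, $\Ecal_n$ holds for all large $n$. Lemma~\ref{lem:stab} then gives $\|\Delta_{2n}\|\le\frac12\|\Delta_n\|+1$, and $\|\Delta_s\|\le C\|\Delta_n\|+1$ for $n\le s\le2n$. So $(\Delta_s)$ is almost surely bounded. The same lemma gives $\|\Delta_s-D_s\|\le Ce^{-c\lambda^2}\sup_j\|\Delta_j\|$ on $(n,2n]$. Thus $\sum_s\|\Delta_s-D_s\|<\infty$ almost surely.

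Put $r_s=\Abar D_s+W_sf_s$. Since $\sum_s\|\E W_sf_s\|<\infty$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{s\le t}(r_s-\E r_s)=o_p(\sqrt t).
\end{equation}

\emph{One block.} Let $L=\lceil\rho^6/\alpha\rceil=o(n)$, and let $J\subset(n,2n]$ be an interval with $|J|\le L$. Work on $\Ecal_n$, where $\nu(J)\le C\rho^7$. Let $y$ solve \eqref{eq:rec} from zero at time $\lceil n/2\rceil$. Then $\|y_s\|\le C\rho^2\sqrt\alpha$, and $\|y_s-D_s\|\le Ce^{-c\lambda^2}$ on $J$. Rearranging \eqref{eq:rec} gives
\[
\Abar y_{s-1}+W_sf_s=\frac{y_s-y_{s-1}}{\alpha_s}-V_sA_sy_{s-1}-(U_sA_s-\Abar)y_{s-1}.
\]
Sum this identity over $J$. By summation by parts, the first term on the right contributes at most $C\rho^2\alpha^{-1/2}$. The second contributes at most $CK\nu(J)\rho^2\sqrt\alpha\le C\rho^{10}$.

For the third, cut $J$ into at most $2L/k$ intervals $I$ of length at most $k=\lceil\alpha^{-1/3}\rceil$. Across each $I$, the solution moves by at most $C\alpha(k+K\nu(I))$. Freezing $y$ at its value just before $I$ and using \eqref{eq:good}, we bound the total by
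\[
C\sum_I\Big(\rho^3\sqrt{k\alpha}+k\alpha\big(k+K\nu(I)\big)\Big)\le C\rho^9\alpha^{-1/3}.
\]
Since $\rho^8\le\alpha^{-1/6}$, all three contributions are $O(\rho^2\alpha^{-1/2})$. Replacing $y_{s-1}$ by $D_s$ on the left changes the sum by $o(1)$.

To handle $\Ecal_n^c$, note that always
\[
\|D_s\|\le\prod_{j\in I_s}(1+C\alpha_j|W_j|)\le\exp\big(C\lambda^2+C\alpha K\nu(I_s)\big).
\]
As $\alpha K\to0$, \eqref{eq:spikes} gives $\E\|r_s\|^4\le e^{C\lambda^2}$. By the Cauchy--Schwarz inequality, the contribution of $\Ecal_n^c$ is negligible, and
\begin{equation}\label{eq:block}
\E\Big\|\sum_{s\in J}r_s\Big\|^2\le C\rho^4/\alpha\le CL\rho^{-2}.
\end{equation}

\emph{Summing the blocks.} For $t\le2n$, cut $(n,t]$ into consecutive blocks of length $L$, the last possibly shorter. The lengths $|I_s|$ and the dependence ranges of $U$ and $V$ are $o(L)$. Two nonadjacent block sums therefore use independent multipliers, and use data at least $L/2$ steps apart. Integrate out the multipliers and apply \eqref{eq:cov}: the covariance of the two sums is $O(L\kappa^{L/4})$. With \eqref{eq:block}, this gives
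\[
\E\Big\|\sum_{n<s\le t}(r_s-\E r_s)\Big\|^2\le Cn\rho^{-2}.
\]
Adding the square roots of these bounds over dyadic $n$ proves \eqref{eq:goal}.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:clt}}
Apply Lemma~\ref{lem:lin} with $W\equiv1$, followed by the Markov chain central limit theorem. \qed

\subsubsection*{Proof of Lemma~\ref{lem:double}}

By Lemma~\ref{lem:lin}, we must show that $\beta_t^W-2\beta_t=o(t^{-1/2})$. Fix $s\in(n,2n]$. For $S=\{s_1<\dots<s_k\}\subset I_s$, let $F_S=\alpha_SA_{s_k}\cdots A_{s_2}f_{s_1}$, and let $F_\emptyset=0$. Then $D_s^W=\sum_{S\subset I_s}W_SF_S$. Define
\[
H_s=\sum_{S\subset I_s}m^\circ(S)\,\E F_S .
\]
In the difference $H_s-2\E D_s^1$, only sets without a close pair survive. Such a nonempty set is a singleton or has $s_2-s_1\ge c\lambda^3$. By \eqref{eq:cov} and $\|\E f_{s_1}\|\le C\kappa^{s_1}$, it satisfies $\|\E F_S\|\le(C\alpha)^{|S|}e^{-c\lambda^3}$. As $|m^\circ(S)-2|\le4^{|S|}$,
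\begin{equation}\label{eq:H}
\|H_s-2\E D_s^1\|\le e^{-c\lambda^3}(1+C\alpha)^{|I_s|}\le e^{C\lambda^2-c\lambda^3}.
\end{equation}
This bound is summable in $s$. For $W=U+V$, identity \eqref{eq:exact} says that $\E D_s^W=H_s$. Hence $\beta_t^{U+V}-2\beta_t=O(1/t)$.

For $W=U$, put $G_T=\sum_{T\subset S\subset I_s}F_S$. Since $m(S)=\sum_{T\subset S}u(T)$, and likewise for $m^\circ$,
\[
\E D_s^U-H_s=\sum_{T\subset I_s,\ |T|\ge3}\big(u(T)-u^\circ(T)\big)\E G_T .
\]
For $T=\{t_1<\dots<t_k\}$, summing over the times outside $T$ gives
\[
G_T=\alpha_T\,\Gamma_{t_k,s}A_{t_k}\Gamma_{t_{k-1},t_k-1}\cdots A_{t_2}\Gamma_{t_1,t_2-1}\,(A_{t_1}y_{t_1-1}+f_{t_1}).
\]
Here $\Gamma$ and $y$ refer to $W\equiv1$, and $y$ starts from zero just before $I_s$. On the event $\Ecal_n$ for $W\equiv1$, Lemma~\ref{lem:stab} gives $\|G_T\|\le(C\alpha)^{|T|}$. The bound $\|G_T\|\le(C\alpha)^{|T|}e^{C\lambda^2}$ holds everywhere. Therefore $\E\|G_T\|\le(C\alpha)^{|T|}$.

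By Lemma~\ref{lem:norm}, at most $|I_s|R^2$ triples contribute. The norm bounds in that lemma control the larger sets. We obtain
\[
\|\E D_s^U-H_s\|\le C|I_s|R^2\alpha^3+(C\alpha/x)^4\le C\alpha^2\lambda^{24}.
\]
With \eqref{eq:H}, this gives $\beta_t^U-2\beta_t=O(t^{-1}+t^{-2\eta}\log^{25}t)$, which is $o(t^{-1/2})$ for $\eta>1/4$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Subtracting Proposition~\ref{prop:clt} from Lemma~\ref{lem:double} yields
\begin{equation}\label{eq:diff}
\sqrt t\,(\thb_t-\tb_t-\beta_t)=-\Abar^{-1}\frac1{\sqrt t}\sum_{s\le t}(W_s-1)f_s+o_p(1).
\end{equation}
The $V_s$ are centered and uncorrelated, so $\E\|\sum_{s\le t}V_sf_s\|^2=o(t)$ by \eqref{eq:Vvar}. Each sign $\sigma_{ij}$ occurs at only two times, so $\E\|\sum_{s\le t}\xi_sf_s\|^2\le C\sum_{s\le t}\E\xi_s^2=o(t)$. We may thus replace $W$ by $Z$ in \eqref{eq:diff}. By Markov's inequality, an $o_p(1)$ term is also negligible conditionally on $\Dcal$, in probability.

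Let $J_k=[\tau_k,\tau_{k+1})\cap[1,t]$ and $S_k=\sum_{s\in J_k}f_s$. Then
\[
\sum_{s\le t}(Z_s-1)f_s=\sum_k(Y_k-1)S_k .
\]
There are $o(t)$ nonempty sets $J_k$, and $\|S_k\|\le C\log^{10}t$. Condition on $(\tau_k)$. Geometric mixing gives $\E S_kS_k^\top=|J_k|Q+O(1)$, uniformly in $k$. By \eqref{eq:cov}, each entry of $\sum_kS_kS_k^\top$ has variance $O(t\log^{40}t)$. Hence $t^{-1}\sum_kS_kS_k^\top\to Q$ in probability.

Given $\Dcal$ and $(\tau_k)$, the terms $(Y_k-1)S_k$ are independent, centered and uniformly $o(\sqrt t)$. Apply Lindeberg's theorem and integrate out $(\tau_k)$. The conditional law of \eqref{eq:diff} given $\Dcal$ then converges in probability to $\Ncal(0,\Sigma)$.

After the same deterministic shift by $\sqrt t\,\Psi\beta_t$, both laws in \eqref{eq:kol} therefore converge to $\Ncal(0,\Psi\Sigma\Psi^\top)$. This limit has a continuous distribution function, so the convergence is uniform. The Kolmogorov distance is invariant under a common shift, which proves \eqref{eq:kol}.

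Finally, $\hat q_p=\psi^\top\beta_t+(z_p+o_p(1))(\psi^\top\Sigma\psi/t)^{1/2}$. With Proposition~\ref{prop:clt}, this gives the coverage and the length of \eqref{eq:ci}. \qed

\section{Proof Of Theorem~\ref{thm:lower}}

\subsubsection*{Admissibility}
The sequence $U$ is admissible because $1/4\le U_t\le4$. For $U+V$, Proposition~\ref{prop:mult} gives (M1) and $\alpha_tW_t\to0$. On $\Ecal_n$, every interval $I\subset(n,2n]$ satisfies
\[
\sum_I\alpha_j|V_j|\le C\rho^2\sqrt\alpha\,(1+\alpha|I|).
\]
The numbers $\rho^2\sqrt\alpha$ are summable over dyadic $n$. So almost surely $\sum_I\alpha_j|V_j|\le\frac18\sum_I\alpha_j+C$ for all intervals $I$, with a random $C$. This gives (M2).

\subsubsection*{Two test models}
Now let $\eta\le1/4$, let $W$ be as in the converse, and put $\omega_t=\alpha_tW_t$. For $r\in\{1,2\}$, we have $|1-r\omega_j|\le e^{-r\omega_j}$ for all large $j$. Hence (M2) gives
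\begin{equation}\label{eq:resolvent}
\sum_{v\ge s}\ \prod_{s<j\le v}|1-r\omega_j|\le C\sum_{v\ge s}\exp\Big(-c\sum_{s<j\le v}\alpha_j\Big)\le \frac{C_W}{\alpha_s},
\end{equation}
where $C_W$ is almost surely finite and does not depend on the model. By (M1) and summation by parts,
\begin{equation}\label{eq:energy}
\sum_{s\le t}W_s^2=O_p(t),\qquad\sum_{s\le t}\omega_s^2=O_p(t^{1-2\eta}).
\end{equation}

For part (a) we use Model I. For part (b) we use \emph{Model II}, which has an integer parameter $k\ge2$, the same signs, $\theta_0=\theta_*=0$, and
\[
A_tx-b_t=\begin{pmatrix}
-x^1+\eps_t\\
-x^2+k^{-1}\sum_{j=1}^k\eps_{t-j}\,x^1+\zeta_t^2\\
-x^3+\eps'_tx^1+\zeta_t^3\\
-x^4+2\Lambda k^{-2}\sum_{1\le i<j\le k}\eps'_{t-i}\eps_{t-j}\,x^3+\zeta_t^4
\end{pmatrix}.
\]
The state consists of the signs from the last $k+1$ times. Again (A1)--(A2) hold and $0\prec\Sigma\preceq\Id$. Define $h_t$ and $g_t$ as in Section~\ref{sec:example}.

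Given $W$, the product of $\eps_{t-j}$ and the first coordinate of $\hat\theta_{t-1}$ has mean $\omega_{t-j}\prod_{t-j<v<t}(1-\omega_v)$. For $i<j$, the product of $\eps'_{t-i}\eps_{t-j}$ and the third coordinate has mean $\omega_{t-i}\omega_{t-j}\prod_{t-j<v<t,\,v\ne t-i}(1-\omega_v)$. Put
\[
a_t=\frac1k\sum_{j=1}^k\omega_{t-j},\qquad a'_t=\frac1k\Big(\sum_{j=1}^k\omega_{t-j}^2\Big)^{1/2}.
\]
If $W$ is eventually nonnegative, then $a'_t\le a_t$ for large $t$, and
\begin{equation}\label{eq:hg2}
\begin{split}
h_t&=(1-\omega_t)h_{t-1}+(1+o(1))\,\omega_ta_t,\\
g_t&=(1-\omega_t)g_{t-1}+(1+o(1))\,\omega_t(a_t^2-a_t'^2).
\end{split}
\end{equation}

The means $\E D_s^1$ follow from the same calculations with $\omega_j=\alpha_j$ on $I_s$ and $\omega_j=0$ before $I_s$. On $I_s$ we have $\alpha_j/\alpha_s\to1$ uniformly, and $\alpha_s|I_s|\to\infty$. So the second coordinate of $\E D_s^1$ is asymptotic to $\alpha_s$. The fourth is asymptotic to $\Lambda\alpha_s^2$ in Model I and to $\Lambda(1-1/k)\alpha_s^2$ in Model II. As $1/(1-2\eta)\le2$, the corresponding coordinates of $\beta_t$ satisfy, in both models,
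\begin{equation}\label{eq:betaex}
t\beta_{t,2}\sim\frac{\alpha_0t^{1-\eta}}{1-\eta},\qquad t\beta_{t,4}\le(2+o(1))\Lambda\alpha_0^2t^{1-2\eta}.
\end{equation}

\subsubsection*{What consistency implies}
Suppose that (a) or (b) fails on an event $\Omega_0$ of probability $p>0$. Let $Y$ be a coordinate of
\[
\sqrt t\,(\thb_t-2\beta_t)=\sqrt t\,(\thb_t-\tb_t-\beta_t)+\sqrt t\,(\tb_t-\beta_t).
\]
By \eqref{eq:kol} and Proposition~\ref{prop:clt}, each term on the right converges in law to $\Ncal(0,\Sigma)$.

Given $W$, the variable $Y$ is a polynomial of degree at most four in independent uniform signs. Bonami's lemma \citep[Chapter 9]{odonnell} states that such a polynomial satisfies $\E Y^4\le9^4(\E Y^2)^2$. The Paley--Zygmund inequality then gives
\[
\Pbb\big(|Y|\ge\tfrac12|\E[Y\mid W]|\ \big|\ W\big)\ge p_0:=(3/4)^29^{-4}.
\]
Since $\Sigma\preceq\Id$, it follows for every $z>0$ that
\[
\limsup_{t\to\infty}\Pbb\big(|\E[Y\mid W]|>z\big)\le\frac2{p_0}\,\Pbb\big(|\Ncal(0,1)|\ge z/4\big).
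\]
Choose $z$ so that the right side is below $p/8$. This choice does not depend on the model, on $k$ or on $\Lambda$.

Let $\ell=2/(1-\eta)>2$. Choose $\delta\in(0,1)$ with $(\ell-\delta)^2>4+\delta$, and set $\Lambda=z/(\delta\alpha_0^2)$. Apply the last bound to the second and fourth coordinates, and use \eqref{eq:betaex} and $\sqrt t\le t^{1-2\eta}$. For each large $t$, with probability at least $1-p/4$,
\begin{equation}\label{eq:need}
\sum_{s\le t}h_s\ge(\ell-o(1))\,\alpha_0t^{1-\eta},\qquad
\sum_{s\le t}g_s\le(4+\delta+o(1))\,\alpha_0^2t^{1-2\eta}.
\end{equation}

\subsubsection*{Part (a)}
Use Model I. On $\Omega_0$ we have $\omega_t^2=o(\alpha_t)$. Let $d_t=h_t-h_{t-1}=\omega_t(\omega_{t-1}-h_{t-1})$. From \eqref{eq:hg},
\[
h_t^2-g_t=(1-2\omega_t)(h_{t-1}^2-g_{t-1})+2\omega_t\omega_{t-1}d_{t-1}+d_t^2 .
\]
The sum of the last two terms has absolute value at most
\[
\omega_t^2\omega_{t-1}^2+d_{t-1}^2+d_t^2\le o(\alpha_t)\,\big(\omega_{t-1}^2+\omega_{t-2}^2+h_{t-1}^2+h_{t-2}^2\big).
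\]
Solve the recursion and apply \eqref{eq:resolvent}. Almost surely on $\Omega_0$,
\[
\sum_{s\le t}|h_s^2-g_s|\le o(1)\sum_{s\le t}(\omega_s^2+h_s^2)+O(1).
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, on $\Omega_0$,
\[
\sum_{s\le t}g_s\ge\frac{1-o(1)}t\Big(\sum_{s\le t}h_s\Big)^2-o_p(t^{1-2\eta}).
\]
The event $\Omega_0$ and \eqref{eq:need} hold together with probability at least $3p/4$. This forces $\ell^2\le4+\delta$, a contradiction.

\subsubsection*{Part (b)}
Use Model II. On $\Omega_0$ there is a random $s_1$ such that $0\le\omega_s\le1$ for all $s\ge s_1-k$. For $s_1\le s\le t$, set
\[
w_s=\omega_s\sum_{v=s}^t\ \prod_{s<j\le v}(1-\omega_j).
\]
Sums involving $w_s$ below run over this range. By \eqref{eq:resolvent}, $0\le w_s\le C_WW_s$. Exchanging the sums and telescoping gives $\sum w_s\le t$. By \eqref{eq:resolvent}, any fixed initial stretch of time contributes $O(1)$ to $\sum h_s$ and $\sum g_s$. Thus \eqref{eq:hg2} yields
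\[
\sum_{s\le t}h_s=(1+o(1))\sum w_sa_s+O(1),\qquad
\sum_{s\le t}g_s=(1+o(1))\sum w_s(a_s^2-a_s'^2)+O(1).
\]
Since $0\le a'_s\le a_s$, the Cauchy--Schwarz inequality gives
\[
\sum w_s(a_s^2-a_s'^2)\ge\sum w_s(a_s-a'_s)^2\ge\frac1t\Big(\sum w_sa_s-\sum w_sa'_s\Big)^2
\]
and
\[
\sum w_sa'_s\le\frac{C_W}{\sqrt k}\Big(\sum_{s\le t}W_s^2\Big)^{1/2}\Big(\sum_{s\le t}\omega_s^2\Big)^{1/2}.
\]
By \eqref{eq:energy}, we can fix $k$ so large that, for each $t$, the last bound is at most $\delta\alpha_0t^{1-\eta}$ with probability at least $1-p/4$. For large $t$, this event, $\Omega_0$ and \eqref{eq:need} hold together with probability at least $p/2$. This forces $(\ell-\delta)^2\le4+\delta$, contrary to the choice of $\delta$. \qed

\end{document}
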